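# Exact Identifiability and Optimal Accuracy in Distributed System Identification with Binary Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents estimates the coefficient $\theta^*$ of a linear stochastic system. Each agent learns only whether its output lies below a threshold of its own choice. The noise has median zero and an unknown, possibly time-varying distribution. For arbitrary bounded exogenous regressors and arbitrary time-varying digraphs, the best attainable accuracy is determined, up to constant factors, for every agent, time and direction. It is governed by a recursively defined cubic norm, rather than by the Gram matrix. A distributed algorithm attains this accuracy, and a matching lower bound holds for all algorithms. Divergence of the norm is necessary and sufficient for identifiability. In particular, excitation of order $(\log\lambda_{\max})^{1/3}$ suffices, and the exponent $1/3$ cannot be lowered. Examples show that identifiability can depend on how often the agents communicate.

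## 1. Introduction

Binary sensors are cheap and consume little power, and identification from their readings has been studied extensively since [2]. In a network of such sensors with tunable thresholds, communication has two functions. It pools the measurements, as it does for conventional sensors. It also tells each sensor where to put its next threshold.

In this paper we ask when such a network can identify a linear system, and how accurately. The model is that of Fu, Chen and Zhao [1]. They proved strong consistency of a consensus sign algorithm for bounded, stationary, mixing regressors, i.i.d. median-zero noise, and uniformly connected graphs with doubly stochastic weights.

For conventional sensors, identifiability is decided by the extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of the Gram matrix of the regressors. Least squares is consistent for deterministic regressors when $\lambda_{\min}\to\infty$ [3], and under feedback when $\lambda_{\min}/\log\lambda_{\max}\to\infty$ [4]. Conditions of the second type have been obtained for one binary sensor [5] and for networks [6], [7]. Those algorithms are recursive, allow feedback and need no threshold tuning, but they use the noise distribution and a bound on $\theta^*$. Unknown nonstationary median-zero noise is treated in [8], for one fixed threshold and i.i.d. inputs. To our knowledge, neither an exact identifiability condition nor the optimal accuracy has been found for such noise and general regressors, even with one agent.

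Both problems are solved here for exogenous regressors. First, a norm is attached to each agent at each time, and an algorithm is given whose error is bounded in this norm. Second, no algorithm is more accurate in any direction by more than a constant factor, even if the noise is an arbitrarily small distortion of a known Gaussian noise. Third, divergence of the norm is shown to be equivalent to identifiability. It follows that $\log\lambda_{\max}$ can be replaced by $(\log\lambda_{\max})^{1/3}$, and by no smaller power. Finally, the effect of the communication schedule is computed in examples.

Several ingredients come from earlier work. The estimator is a smoothed maximum score estimator [9], [10], with a separate bandwidth for each measurement. Cube-root rates for nonadaptive designs are classical [11], and their acceleration by multistage sampling is studied in [12]. The lower bound uses the integration by parts behind the van Trees inequality [13], which was applied to adaptive one-bit estimation in [14]. The self-referential weights in the norm resemble Lewis weights [15].

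Section 2 gives the problem and the algorithm, and Section 3 the assumptions. The main results are proved in Section 4. Section 5 contains examples and Section 6 concludes. Two standard inequalities are quoted in the Appendix.

**Table I. Notations**

| Symbol | Meaning |
|---|---|
| $\lvert v\rvert$ | Euclidean norm |
| $[x]_r$ | $\max\{-r,\min\{x,r\}\}$ |
| $\lVert X\rVert_{L^m}$ | $(\mathbb E\lvert X\rvert^m)^{1/m}$ |
| $c,\ C$ | Positive constants, which may change from line to line |
| $\asymp$ | Equality up to constant factors |

## 2. Problem Formulation and Distributed Identification Algorithm

There are $N$ agents. At time $k\ge1$, agent $i$ receives messages from a set of neighbors $N_i(k)$, which contains $i$. Its output and its measurement are
$$
y_{i,k+1}=\phi_{i,k}^T\theta^*+d_{i,k+1},\qquad z_{i,k+1}=\mathbb I_{[y_{i,k+1}<c_{i,k}]}.\tag{1}
$$
Here $\theta^*\in\mathbb R^l$ is unknown, the regressor $\phi_{i,k}$ is known to the agent, and the agent chooses the threshold $c_{i,k}$.

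We call $e=(i,k)$ a *slot* at time $k$, and write $\phi_e,c_e,y_e,d_e,z_e$ for the quantities in (1). The set $D_e$ of slots whose measurements can have reached $e$ is given by
$$
D_{i,1}=\emptyset,\qquad D_{i,k+1}=\{(i,k)\}\cup\bigcup_{j\in N_i(k)}D_{j,k}.\tag{2}
$$
If $f\in D_e$, then $f$ is earlier than $e$ and $D_f\subset D_e$.

An algorithm is *admissible* if its threshold $c_e$ and its estimate $\hat\theta_e$ are measurable functions of $(z_f)_{f\in D_e}$ and of a random seed. The seed may be shared by all agents, and the functions may depend on all regressors and graphs, including future ones. Memory and message length are unrestricted.

By induction on time, define a norm, its dual norm and a number $w_e$:
$$
\|v\|_e=\Big(|v|^3+\sum_{f\in D_e}\frac{|\phi_f^Tv|^3}{w_f}\Big)^{1/3},\tag{3}
$$
$$
p_e(x)=\max_{\|v\|_e\le1}x^Tv,\qquad w_e=p_e(\phi_e).\tag{4}
$$
Slots with $\phi_f=0$ are omitted from all sums. We also put
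$$
K_e=\{v:\|v\|_e\le1\},\qquad S_e=I+\sum_{f\in D_e}\phi_f\phi_f^T .
$$

The motivation for (3) is as follows. When the noise law is unknown, a bit separates $\theta^*$ from $\theta^*+v$ only if the threshold lies within about $|\phi_f^Tv|$ of the median of $y_f$. Such a bit carries information of order $(\phi_f^Tv)^2$. The agent knows that median only to within $w_f$, so it obtains such a bit with probability about $|\phi_f^Tv|/w_f$.

Let $s_f=1-2z_f$. The proposed algorithm is
$$
\theta_e=\arg\max_{\theta\in\mathbb R^l}Q_e(\theta),\qquad Q_e(\theta)=\sum_{f\in D_e}s_f\,[\phi_f^T\theta-c_f]_{p_e(\phi_f)}-|\theta|^3,\tag{5}
$$
$$
c_e=\phi_e^T\theta_e+w_e\xi_e.\tag{6}
$$
The maximum exists, and ties are broken lexicographically. The dithers $\xi_e$ are drawn independently of one another and of the past, with density
$$
q(x)=\tfrac1{20}(1+|x|)^{-11/10}.
$$

For almost sure convergence, agent $i$ reports its estimate at sparse times. For $n\ge0$ let $k_n\le\infty$ be the first $k$ with $\min_{|v|=1}\|v\|_{i,k}\ge2^n$. The *reported estimate* is $\bar\theta_{i,k}=\theta_{i,k_n}$ for $k_n\le k<k_{n+1}$.

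**Remark 1.** An agent needs only its own regressor and the records $(\phi_f,w_f,c_f,z_f)$, $f\in D_e$, which neighbors forward to one another. It needs no knowledge of the graphs, the noise law or the size of $\theta^*$. The algorithm does store these records, so its memory grows with time.

## 3. Assumptions on the Regressors and the Noise

Let $\mathcal F_k$ be generated by the noises of the slots before time $k$ and by the random numbers drawn up to and including time $k$.

- **C1)** The regressors and graphs are deterministic, and $|\phi_e|\le M$ for all $e$.
- **C2)** There are $a,A>0$ such that, for every slot $e=(i,k)$, the function $F_e(x)=\mathbb P(d_e<x\mid\mathcal F_k)$ almost surely satisfies
$$
a\min\{|x|,1\}\le\frac{x}{|x|}\big(2F_e(x)-1\big)\le A|x|\qquad\text{for all }x\ne0.\tag{7}
$$

**Remark 2.** Random regressors and graphs that are independent of the noises and dithers are covered by conditioning. No stationarity, connectivity or moment condition is imposed. The noises of [1] satisfy C2) when the noise vectors at different times are independent.

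The lower bound needs only a much smaller class. Let $F_0$ be a continuous distribution function which is continuously differentiable near $0$, with $F_0(0)=1/2$ and $F_0'(0)>0$. Let $0<\varepsilon\le1/2$. Denote by $\mathcal M(F_0,\varepsilon)$ the class of models in which $|\theta^*|\le\varepsilon$ and
$$
d_e=h_e(U_e),\qquad h_e(0)=0,\qquad |h_e'-1|\le\varepsilon .
$$
Here the $h_e$ are smooth deterministic functions, and the $U_e$ are i.i.d. with law $F_0$ and independent of the seed. All these models satisfy C2).

We first record two properties of the norms. Whenever a slot $e$ is fixed, we write $r_f=p_e(\phi_f)$ for $f\in D_e$.

**Lemma 1.** *Assume C1). There is a basis $u_1,\dots,u_l\in K_e$ in which every point of $K_e$ has coordinates in $[-1,1]$. Moreover,*
$$
|\phi_f^Tv|\le r_f\|v\|_e,\qquad r_f\le w_f\le M,\qquad\sum_{f\in D_e}\frac{r_f^3}{w_f}\le l^3.\tag{8}
$$

*Proof.* Choose $u_1,\dots,u_l\in K_e$ maximizing $|\det(u_1,\dots,u_l)|$. Cramer's rule gives the bound on the coordinates. The first two assertions in (8) follow from (4) and $|v|\le\|v\|_f\le\|v\|_e$. Finally $r_f\le\sum_j|\phi_f^Tu_j|$, so Minkowski's inequality gives $(\sum_fr_f^3/w_f)^{1/3}\le\sum_j\|u_j\|_e\le l$. $\square$

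**Lemma 2.** *Assume C1). With $C=C(l,N,M)$,*
$$
\|v\|_e^2\le v^TS_ev,\qquad p_e(x)\ge\frac{|x|}{\lambda_{\max}(S_e)^{1/2}},\qquad\sum_{f\in D_e}w_f^2\le C\log\lambda_{\max}(S_e).\tag{9}
$$

*Proof.* Since $|v|\le\|v\|_e$ and $|\phi_f^Tv|\le w_f\|v\|_e$, we have $\|v\|_e^3\le\|v\|_e\,v^TS_ev$. This is the first inequality. It shows that $K_e$ contains the ball of radius $\lambda_{\max}(S_e)^{-1/2}$, which gives the second.

For the third, fix an agent $j$. Its slots in $D_e$ are $(j,1),\dots,(j,n)$ for some $n\ge0$. Label them $1,\dots,n$, and give $e$ the label $n+1$. For $t\le n$ with $\phi_t\neq0$,
$$
\|v\|_{t+1}^3\ge\|v\|_t^3+|\phi_t^Tv|^3/w_t.
$$
Take $u\in K_t$ with $\phi_t^Tu=w_t$. The set $\frac34u+\frac14K_t$ lies in $K_t$ and has volume $4^{-l}\operatorname{vol}K_t$. On it $\phi_t^Tv\ge w_t/2$, so $\|v\|_{t+1}^3\ge(1+w_t^2/8)\|v\|_t^3$. By polar coordinates,
$$
\frac{\operatorname{vol}K_{t+1}}{\operatorname{vol}K_t}
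=\frac1{\operatorname{vol}K_t}\int_{K_t}\Big(\frac{\|v\|_t}{\|v\|_{t+1}}\Big)^ldv
\le1-4^{-l}\Big(1-\big(1+\tfrac{w_t^2}8\big)^{-l/3}\Big)\le \exp(-cw_t^2),
$$
where $c=c(l,M)$. The final bound also holds when $\phi_t=0$.

Now $K_1$ is the unit ball, and $K_{n+1}$ contains a ball of radius $\lambda_{\max}(S_e)^{-1/2}$. Multiplying over $t$ gives $c\sum_tw_t^2\le\frac l2\log\lambda_{\max}(S_e)$. Summing over $j$ completes the proof. $\square$

## 4. Optimality and Strong Consistency of the Algorithm

The main results are the following three theorems.

**Theorem 1 (Optimal accuracy).** *Assume C1).*

*i) Under C2), the algorithm (5)–(6) satisfies, for every $m\ge1$,*
$$
\sup_e\ \mathbb E\,\|\theta_e-\theta^*\|_e^m\le C.\tag{10}
$$
*The constant depends only on $m,l,N,M,a,A$ and a bound on $|\theta^*|$. It does not depend on $N$ if all noises and dithers are independent.*

*ii) There is a prior distribution on $\mathcal M(F_0,\varepsilon)$ under which every admissible algorithm satisfies*
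$$
\mathbb P\big(|x^T(\hat\theta_e-\theta^*)|\le\delta\,p_e(x)\big)\le C\delta\qquad\text{for all }e,\ x\ne0,\ \delta>0.\tag{11}
$$
*The constant depends only on $l,N,M,F_0,\varepsilon$. It does not depend on $N$ if $l=1$.*

Suppose that $a<A$ and $a\le1$. Taking $2F_0(x)-1=[(a+A)x/2]_1$ and $\varepsilon$ small places $\mathcal M(F_0,\varepsilon)$ inside the class (7). Theorem 1 then gives
$$
\inf_{\text{algorithms}}\ \sup_{|\theta^*|\le1,\ \text{noises}}\ \mathbb E\,|x^T(\hat\theta_e-\theta^*)|^2\asymp p_e(x)^2,\tag{12}
$$
where the supremum is over independent noises satisfying (7). The constants are uniform in $e$, $x$, the regressor sequences and the graphs.

**Theorem 2 (Identifiability).** *Assume C1), and fix an agent $i$ and a class $\mathcal M(F_0,\varepsilon)$. The following are equivalent.*

*a) For every $v\ne0$,*
$$
\sum_{f\in\bigcup_kD_{i,k}}\frac{|\phi_f^Tv|^3}{w_f}=\infty.\tag{13}
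$$

*b) $\bar\theta_{i,k}\to\theta^*$ a.s., for every $\theta^*\in\mathbb R^l$ and every noise satisfying C2).*

*c) Some admissible algorithm has $\hat\theta_{i,k}\to\theta^*$ in probability for every model in $\mathcal M(F_0,\varepsilon)$.*

**Theorem 3 (Excitation threshold).** *Assume C1).*

*i) With $C=C(l,N,M)$,*
$$
\frac{v^TS_ev}{(1+C\log\lambda_{\max}(S_e))^{1/3}}\le\|v\|_e^2\le v^TS_ev.\tag{14}
$$

*ii) Condition (13) holds if $\lambda_{\max}(S_{i,k})\to\infty$ and*
$$
\limsup_{k\to\infty}\frac{\lambda_{\min}(S_{i,k})}{(\log\lambda_{\max}(S_{i,k}))^{1/3}}>0.\tag{15}
$$

*iii) Condition (13) fails for a system with $N=1$, $l=2$ and*
$$
\lambda_{\max}(S_{1,k})\asymp k,\qquad\lambda_{\min}(S_{1,k})\asymp\frac{(\log k)^{1/3}}{\log\log k}.
$$

Under the connectivity conditions of [1], every measurement reaches every agent in bounded time. Then $S_{i,k}$ may be replaced in (15) by the Gram matrix of the whole network.

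The proofs rest on Lemmas 3–7.

- Lemmas 3 and 4 bound the drift and the fluctuation of the criterion $Q_e$.
- Lemmas 5 and 6 represent all the norms $p_e$ by one family of vectors.
- Lemma 7 builds a prior from these vectors. It shows, by induction on time, that thresholds rarely fall close to the medians.

In Lemmas 3 and 4 we assume C1) and C2), use the algorithm (5)–(6), and fix $e$. Put
$$
X_f=\|\theta_f-\theta^*\|_f,\qquad t_f=c_f-\phi_f^T\theta^*,\qquad H_f(v)=s_f\big([\phi_f^Tv-t_f]_{r_f}-[-t_f]_{r_f}\big).
$$
Then
$$
Q_e(\theta^*+v)-Q_e(\theta^*)=\sum_{f\in D_e}H_f(v)-|\theta^*+v|^3+|\theta^*|^3.\tag{16}
$$

Let $\mathcal G_k\subset\mathcal F_k$ be generated by the noises and dithers of the slots before time $k$. For a slot $f$ at time $k$, set $\bar H_f(v)=\mathbb E[H_f(v)\mid\mathcal G_k]$. We use a regular conditional distribution, so $\bar H_f$ is continuous in $v$. Given $\mathcal G_k$, the variable $t_f$ has density
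$$
t\mapsto\frac1{w_f}\,q\Big(\frac{t-\phi_f^T(\theta_f-\theta^*)}{w_f}\Big)\le\frac1{w_f},\qquad\text{where }\ |\phi_f^T(\theta_f-\theta^*)|\le w_fX_f.\tag{17}
$$

**Lemma 3.** *Almost surely, for all $v$ and all $f\in D_e$, with $R=1+\|v\|_e$,*
$$
\bar H_f(v)\le A\frac{r_f^3}{w_f}-\frac{a\,(R+X_f)^{-11/10}}{160\,R\,(1+M|v|)}\cdot\frac{|\phi_f^Tv|^3}{w_f}.\tag{18}
$$

*Proof.* By continuity it suffices to treat a fixed $v$. Let $\delta=\phi_f^Tv$. We take $\delta>0$, since the case $\delta<0$ is symmetric and $\delta=0$ is trivial. The number
$$
\Lambda(t)=[\delta-t]_{r_f}-[-t]_{r_f}
$$
is the length of $[0,\delta]\cap[t-r_f,t+r_f]$. Conditioning first on $\mathcal F_k$ gives
$$
-\bar H_f(v)=\mathbb E\big[(2F_f(t_f)-1)\Lambda(t_f)\mid\mathcal G_k\big].
$$

The integrand can be negative only for $t_f\in[-r_f,0)$. There it is at least $-Ar_f^2$, and this event has conditional probability at most $r_f/w_f$. This accounts for the first term of (18).

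Now let $t\in[\delta/2,\delta]$. By (7) and (8),
$$
2F_f(t)-1\ge\frac{a\delta}{2(1+M|v|)},\qquad\Lambda(t)\ge\min\{r_f,\delta/2\}\ge\frac{\delta}{2R}.
$$
Since $|t|\le w_f\|v\|_e$, the density (17) at $t$ is at least $(R+X_f)^{-11/10}/(20w_f)$. Integrating over this interval gives the second term. $\square$

**Lemma 4.** *Let*
$$
W(v)=\sum_{f\in D_e}\big(H_f(v)-\bar H_f(v)\big),\qquad Z_e=\sup_v\frac{|W(v)|}{(1+\|v\|_e)^{3/5}}.
$$
*Then $\|Z_e\|_{L^m}\le C(m,l,N,M)$ for every $m\ge1$. If all noises and dithers are independent, the constant does not depend on $N$.*

*Proof.* We may assume $m>2l$. Fix $v,v'$ and put $\Delta=\|v-v'\|_e$. As a function of $t_f$, the quantity $|H_f(v)-H_f(v')|$ is at most
$$
\min\{2r_f,r_f\Delta\}\le M\sqrt{2\Delta}.
$$
Its integral over the real line is $2r_f|\phi_f^T(v-v')|\le2r_f^2\Delta$. By (17), its conditional second moment is at most $4r_f^3\Delta/w_f$. By (8), these moments sum to at most $4l^3\Delta$.

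The terms of $W(v)-W(v')$ that belong to one agent are martingale differences. Applying Theorem A1 to each agent and summing,
$$
\|W(v)-W(v')\|_{L^m}\le C\|v-v'\|_e^{1/2}.
$$
In the independent case, order the slots by time and then by agent. All terms then form one martingale difference sequence, so $C$ does not depend on $N$.

Apply Theorem A2 to $x\mapsto W(2^n\sum_jx_ju_j)$, with the basis of Lemma 1. This gives
$$
\Big\|\sup_{\|v\|_e\le2^n}|W(v)|\Big\|_{L^m}\le C2^{n/2},\qquad n\ge0.
$$
Hence $\|Z_e\|_{L^m}\le C\sum_{n\ge0}2^{n/2-3n/5}$, and the series converges. $\square$

We turn to the lower bound. A *body* is a compact, convex, symmetric set with nonempty interior in a given linear space.

**Lemma 5.** *Let $I$ be a finite or infinite interval of positive integers. Let $(K_t)_{t\in I}$ be decreasing bodies in an $n$-dimensional subspace of $\mathbb R^l$, and put $p_t(x)=\max_{v\in K_t}x^Tv$. There are countably many vectors $v_\alpha$ and times $\tau_\alpha\in I\cup\{\sup I\}$ such that, for all $t\in I$ and $x\in\mathbb R^l$,*
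$$
\sum_{\tau_\alpha\ge t}|x^Tv_\alpha|\le C_n\,p_t(x),\qquad\max_{\tau_\alpha\ge t}|x^Tv_\alpha|\ge\frac{p_t(x)}{C_n}.\tag{19}
$$
*Here $C_0=1$ and $C_n=3(1+C_{n-1})$.*

*Proof.* We use induction on $n$. For $n=0$, take the zero vector with time $\sup I$.

Let $n\ge1$. Split $I$ into consecutive blocks $I_1,I_2,\dots$, where the block starting at $t_j$ consists of all $t\ge t_j$ with $K_t\not\subset\frac12K_{t_j}$. Thus $K_{t_{j+1}}\subset\frac12K_{t_j}$.

The sets $K_t\setminus\operatorname{int}\frac12K_{t_j}$, $t\in I_j$, are nonempty, compact and nested. They therefore have a common point $u_j$. By separation there is a linear functional $\chi_j$ with $\chi_j(u_j)=1$ and $|\chi_j|\le2$ on $K_{t_j}$.

For $t\in I_j$ let $K_t'=K_t\cap\ker\chi_j$, with support function $p_t'$. If $v\in K_t$, then $v-\chi_j(v)u_j\in3K_t'$. Hence
$$
\max\{|x^Tu_j|,\ p_t'(x)\}\le p_t(x)\le2|x^Tu_j|+3p_t'(x).
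$$
For each block take the vector $u_j$ with time $\sup I_j$, together with the family that the induction hypothesis provides for $(K_t')_{t\in I_j}$. The second inequality in (19) follows, because $2+3C_{n-1}\le C_n$.

For the first inequality, let $t\in I_j$. Earlier blocks contribute nothing, and block $j$ contributes at most $(1+C_{n-1})p_t(x)$. A block $j'>j$ contributes at most
$$
(1+C_{n-1})\,p_{t_{j'}}(x)\le(1+C_{n-1})\,2^{-(j'-j-1)}p_t(x).
$$
The total is at most $C_np_t(x)$. $\square$

**Lemma 6.** *Let $\Gamma=NC_l$ if $l\ge2$, and $\Gamma=2$ if $l=1$. There are countably many vectors $v_\alpha$ and seminorms $\nu_\alpha\le|\cdot|$ such that*
$$
\sum_{\alpha:\ \nu_\alpha(x)\le t}|x^Tv_\alpha|\le\Gamma t\qquad\text{for all }x\text{ and }t\ge0.\tag{20}
$$
*Moreover, for every slot $e$ and every $x$, there is an $\alpha$ with*
$$
\nu_\alpha(\cdot)\le p_e(\cdot)\qquad\text{and}\qquad|x^Tv_\alpha|\ge p_e(x)/\Gamma.\tag{21}
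$$

*Proof.* For $l=1$, take $v_\alpha=2^{-\alpha}$ and $\nu_\alpha(x)=2^{-\alpha}|x|$ for $\alpha=0,1,\dots$

For $l\ge2$, apply Lemma 5 to $(K_{j,k})_{k\ge1}$ for each agent $j$, and take the union of the $N$ families. For $\alpha$ in the family of agent $j$, put $\nu_\alpha=p_{j,\tau_\alpha}$, where $p_{j,\infty}=\lim_kp_{j,k}$. Then (21) follows from the second inequality in (19).

The first inequality in (19) extends to $t=\infty$ by taking a limit. Among the indices of agent $j$ that occur in (20), let $\tau$ be the least time. Their sum is at most $C_lp_{j,\tau}(x)\le C_lt$. Summing over $j$ gives (20). $\square$

In particular, (20) implies $|x^Tv_\alpha|\le\Gamma\nu_\alpha(x)$ and $\sum_\alpha|x^Tv_\alpha|\le\Gamma|x|$.

We now define the prior. Choose $u_0,B>0$ such that, on a neighborhood of $[-u_0,u_0]$, the function $F_0$ is continuously differentiable with $\frac14\le F_0\le\frac34$ and $F_0'\le B$. Put $L=6\Gamma/\varepsilon$, and choose $\eta>0$ with
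$$
\eta\Gamma\le\varepsilon,\qquad2\eta LM\le u_0,\qquad176\,B^2\Gamma^3L\,(l^3+M^2)\,\eta^2\le6.\tag{22}
$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le3$ which equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a slot $f$ at time $k$ with $\phi_f\ne0$, set
$$
\kappa_f=2^{-k}w_f/N,\qquad\rho_{f,\alpha}=\eta L\big(\nu_\alpha(\phi_f)+\kappa_f\big).
$$
Then $\rho_{f,\alpha}\le u_0$ and $\sum_f\kappa_f/w_f\le1$.

Let the variables $b_\alpha$ be i.i.d. with density $\beta(b)=\cos^2(\pi b/2)$ on $[-1,1]$, independent of the $U_f$ and of the seed. Note that $\int(\beta')^2/\beta=\pi^2$. Define
$$
\theta^*=\eta\sum_\alpha b_\alpha v_\alpha,\qquad g_f(u)=u+\eta\sum_\alpha b_\alpha\,\phi_f^Tv_\alpha\,\psi\Big(\frac u{\rho_{f,\alpha}}\Big),\qquad h_f=g_f-g_f(0).\tag{23}
$$
If $\phi_f=0$, put $g_f(u)=u$. Since $g_f(0)=\phi_f^T\theta^*$, the output is $y_f=g_f(U_f)$. Thus $b_\alpha$ moves the median of $y_f$, but it changes the distribution of $y_f$ only near the median.

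**Lemma 7.** *For every value of $b=(b_\alpha)$, the model (23) belongs to $\mathcal M(F_0,\varepsilon)$. Fix an admissible algorithm. For every slot $e$ and every real function $T$ of the seed and $(z_f)_{f\in D_e}$,*
$$
\mathbb P\big(|T-x^T\theta^*|\le\delta\big)\le\frac{4\Gamma\delta}{\eta\,p_e(x)}\qquad\text{for all }x\ne0,\ \delta>0.\tag{24}
$$

*Proof.* We first check the model. We have $|\theta^*|\le\eta\Gamma\le\varepsilon$. The function $g_f$ is smooth, because its coefficients are summable and $\inf_\alpha\rho_{f,\alpha}>0$. If $\psi'(u/\rho_{f,\alpha})\ne0$, then $|u|\le\rho_{f,\alpha}\le2|u|$, and so $\nu_\alpha(\phi_f)\le2|u|/(\eta L)$. Hence $g_f'(0)=1$, and for $u\neq0$ inequality (20) gives
$$
|g_f'(u)-1|\le\frac{3\eta}{|u|}\cdot\Gamma\,\frac{2|u|}{\eta L}=\varepsilon.
$$

Next we bound the influence of $b_\alpha$ on one bit. Write $\partial_\alpha=\partial/\partial b_\alpha$. For a given threshold $c_f$, the bit $z_f$ equals $1$ with probability $P_f=F_0(u)$, where $u=g_f^{-1}(c_f)$. If $|u|>\rho_{f,\alpha}$, then $P_f$ does not depend on $b_\alpha$. Otherwise $\frac14\le P_f\le\frac34$, $|c_f-\phi_f^T\theta^*|\le2\rho_{f,\alpha}$, and
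$$
\partial_\alpha P_f=-F_0'(u)\,\eta\,\phi_f^Tv_\alpha\,\psi(u/\rho_{f,\alpha})\big/g_f'(u).
$$
We read fractions with numerator $\partial_\alpha P_f=0$ as zero. In both cases,
$$
\frac{(\partial_\alpha P_f)^2}{P_f(1-P_f)}\le22B^2\eta^2(\phi_f^Tv_\alpha)^2\ \mathbb I_{[|c_f-\phi_f^T\theta^*|\le2\rho_{f,\alpha}]}.\tag{25}
$$

Since $D_f\subset D_e$ for $f\in D_e$, the seed and the bits in $D_e$ determine all thresholds in $D_e$. Given $b$ and the seed, the probability $\mathcal L$ of these bits is therefore the product of the factors $P_f^{z_f}(1-P_f)^{1-z_f}$. Thus $\partial_\alpha(\beta(b_\alpha)\mathcal L)=\Xi\,\beta(b_\alpha)\mathcal L$, where
$$
\Xi=\frac{\beta'(b_\alpha)}{\beta(b_\alpha)}+\sum_{f\in D_e}\frac{(z_f-P_f)\,\partial_\alpha P_f}{P_f(1-P_f)}.
$$
Given $b$ and the seed, the terms of this sum are martingale differences when ordered by time and then by agent. By (25), the number $J_{e,\alpha}=\mathbb E\,\Xi^2$ satisfies
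$$
J_{e,\alpha}\le\pi^2+22B^2\eta^2\sum_{f\in D_e}(\phi_f^Tv_\alpha)^2\,\mathbb P\big(|c_f-\phi_f^T\theta^*|\le2\rho_{f,\alpha}\big).\tag{26}
$$

Fix the seed, the bits in $D_e$ and all coordinates of $b$ except $b_\alpha$. Then $T$ is constant. Integrate $[x^T\theta^*-T]_\delta\,\partial_\alpha(\beta\mathcal L)$ by parts in $b_\alpha$. The boundary terms vanish because $\beta(\pm1)=0$. Summing over the bits and integrating over the other variables gives
$$
\eta\,|x^Tv_\alpha|\ \mathbb P\big(|T-x^T\theta^*|\le\delta\big)=\big|\mathbb E\big(\Xi\,[x^T\theta^*-T]_\delta\big)\big|\le\delta\sqrt{J_{e,\alpha}}.\tag{27}
$$

We now prove (24) by induction on the time of $e$. Assume it for all earlier slots, which is no assumption at time $1$. For $f\in D_e$, apply it with $T=c_f$ and $x=\phi_f$. For every $\alpha$ this gives
$$
\mathbb P\big(|c_f-\phi_f^T\theta^*|\le2\rho_{f,\alpha}\big)\le8\Gamma L\,\frac{\nu_\alpha(\phi_f)+\kappa_f}{w_f}.
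$$
Given $x\neq0$, choose $\alpha$ as in (21) for the slot $e$. Then $\nu_\alpha(\phi_f)\le r_f$ and $|\phi_f^Tv_\alpha|\le\Gamma r_f$. By (26), (8) and (22),
$$
J_{e,\alpha}\le\pi^2+176B^2\Gamma^3L\eta^2\sum_{f\in D_e}\frac{r_f^2(r_f+\kappa_f)}{w_f}\le\pi^2+6<16.
$$
Now (27) and (21) give (24) for $e$. $\square$

**Proof of Theorem 1.** Part ii) is Lemma 7 with $T=x^T\hat\theta_e$ and $C=4\Gamma/\eta$.

For part i), fix $e$ and put
$$
v=\theta_e-\theta^*,\qquad R=1+X_e,\qquad Z=1+Z_e+Al^3+2|\theta^*|^3,\qquad Y=\sum_{f\in D_e}\frac{r_f^3}{w_f}X_f.
$$
The left side of (16) is nonnegative, and $|v|^3\le4|\theta^*+v|^3+4|\theta^*|^3$. Lemma 3, (8) and the definition of $Z_e$ therefore give
$$
\frac{|v|^3}4+\frac a{160R(1+M|v|)}\sum_{f\in D_e}\frac{|\phi_f^Tv|^3}{w_f}(R+X_f)^{-11/10}\le ZR^{3/5}.\tag{28}
$$
In particular,
$$
1+|v|\le CZ^{1/3}R^{1/5}.\tag{29}
$$

If $X_e\le1+2|v|$, then $R\le2(1+|v|)$, and (29) gives $R\le CZ^{5/12}$.

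Suppose that $X_e>1+2|v|$. Then
$$
V:=\sum_{f\in D_e}\frac{|\phi_f^Tv|^3}{w_f}=X_e^3-|v|^3\ge\tfrac78X_e^3\ge\tfrac7{64}R^3.
$$
By (8), the average of the $X_f$ with weights $|\phi_f^Tv|^3/(w_fV)$ is at most $X_e^3Y/V\le2Y$. By Jensen's inequality, the sum in (28) is at least $V(R+2Y)^{-11/10}$. Combining this with (28) and (29) yields
$$
R^{6/5}\le CZ^{4/3}(R+Y)^{11/10}.
$$
By Young's inequality,
$$
R\le CZ^{10/9}(R+Y)^{11/12}\le\frac{R+Y}{3l^3}+CZ^{40/3}.
$$

In both cases $X_e\le Y/(2l^3)+CZ^{40/3}$. The coefficients in $Y$ are deterministic and sum to at most $l^3$. Minkowski's inequality and Lemma 4 give
$$
\|X_e\|_{L^m}\le\tfrac12\max_{f\in D_e}\|X_f\|_{L^m}+C,
$$
where the maximum over an empty set is zero. Induction on time gives $\|X_e\|_{L^m}\le2C$. The number $N$ entered only through Lemma 4. $\square$

**Proof of Theorem 2.** Assume a). For each $t>0$, the compact sets $\{v:|v|=1,\ \|v\|_{i,k}\le t\}$ decrease in $k$ and have empty intersection. They are therefore eventually empty, so every $k_n$ is finite. By (10),
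$$
\sum_n\mathbb E\,|\theta_{i,k_n}-\theta^*|\le C\sum_n2^{-n}<\infty.
$$
This gives b). Clearly b) implies c).

Suppose that a) fails for some $v\ne0$. Then $p_{i,k}(v)\ge|v|^2/\|v\|_{i,k}$ is bounded away from zero. By (11), there is a $\delta>0$ such that, under the prior,
$$
\mathbb P\big(|v^T(\hat\theta_{i,k}-\theta^*)|\le\delta\big)\le\tfrac12\qquad\text{for all }k.
$$
If c) held, this probability would tend to $1$ by dominated convergence. Hence c) implies a). $\square$

**Proof of Theorem 3.** Write $(\phi_f^Tv)^2=(|\phi_f^Tv|^3/w_f)^{2/3}(w_f^2)^{1/3}$. Hölder's inequality gives
$$
v^TS_ev\le\|v\|_e^2\Big(1+\sum_{f\in D_e}w_f^2\Big)^{1/3}.
$$
Together with Lemma 2, this proves i).

For ii), suppose that the series (13) converges for a unit vector $v$. Given $\gamma>0$, remove finitely many terms so that the rest sum to at most $\gamma$. Applying Hölder's inequality and (9) to the remaining slots,
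$$
\lambda_{\min}(S_{i,k})\le v^TS_{i,k}v\le C_\gamma+\gamma^{2/3}\big(C\log\lambda_{\max}(S_{i,k})\big)^{1/3}.
$$
Since $\gamma$ is arbitrary, this contradicts (15).

For iii), let
$$
\phi_{1,k}=\big(1,\ (-1)^ku_kk^{-1/2}\big)^T,\tag{30}
$$
where $u_k\in[0,1]$ is nonincreasing. The off-diagonal entry of $S_{1,k}$ is an alternating sum of absolute value at most $1$. So the eigenvalues are within $1$ of $k$ and of $1+\sum_{s<k}u_s^2/s$. By (9), $w_{1,k}\ge(2k)^{-1/2}$, and hence
$$
\|(0,1)^T\|_{1,k}^3\le1+\sqrt2\sum_{s<k}\frac{u_s^3}s.\tag{31}
$$
Take $u_k=1$ for $k<16$ and $u_k=(\log k)^{-1/3}(\log\log k)^{-1/2}$ otherwise. Then (31) is bounded, while $\sum_{s<k}u_s^2/s\asymp(\log k)^{1/3}/\log\log k$. $\square$

## 5. Examples

The following remark provides the benchmark for the examples.

**Remark 3.** If the outputs themselves are observed, then $\lambda_{\min}(S_{i,k})\to\infty$ suffices for consistency in probability under C1) and C2). This follows from the usual convexity argument [16]. Consider the convex function
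$$
G(v)=\sum_{f\in D_e}\big(|d_f-\phi_f^Tv|-|d_f|\big)
$$
on the ellipsoid $v^TS_ev=\rho^2$, and assume $\lambda_{\min}(S_e)\ge\max\{2,M^2\rho^2\}$. The conditional means of its terms are $\int_0^{\phi_f^Tv}(2F_f-1)$, and by (7) they sum to at least $a\rho^2/4$. By Theorems A1 and A2, the supremum of the absolute value of the centered part has mean at most $C\rho$. Since $G(0)=0$, the error of the least absolute deviation estimator lies inside the ellipsoid with probability at least $1-C/\rho$.

**Example 1 (A slower rate).** Take $u_k=1$ in (30), so that $\lambda_{\min}(S_{1,k})\asymp\log k$. By (14) and (31),
$$
p_{1,k}\big((0,1)^T\big)\asymp(\log k)^{-1/3}.
$$
This is the optimal error for the second coordinate of $\theta^*$. A conventional sensor attains $(\log k)^{-1/2}$. In the system of Theorem 3 iii), a conventional sensor identifies $\theta^*$ and a binary sensor cannot.

**Example 2 (Identifiability depends on the schedule).** Let $N=l=2$, $\ell_k=\log(k+2)$, and
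$$
\phi_{1,k}=\ell_k^{-1/2}(1,\ k^{-1/2})^T,\qquad\phi_{2,k}=(1,0)^T.
$$
The agents exchange data only at times $t_1,t_2,\dots$, where $t_1\ge2$ and $t_{n+1}\ge2t_n$. Every measurement eventually reaches both agents, and $\lambda_{\min}(S_{i,k})\to\infty$ for every schedule. Nevertheless, *condition (13) holds if and only if*
$$
\sum_n\frac1{\log t_n}=\infty.
$$
Thus $t_n=2^n$ permits identification and $t_n=2^{n^2}$ does not.

To prove this, note that $w_{2,k}\le1$, so (13) diverges whenever the first coordinate $v_1$ is nonzero. It remains to study the series $\sum_k(k\ell_k)^{-3/2}/w_{1,k}$.

For $t_n<k\le t_{n+1}$ we have $\lambda_{\max}(S_{1,k})\le C(t_n+k/\ell_k)$. By (9), the $k$th term is at most
$$
C\,t_n^{1/2}k^{-3/2}\ell_k^{-1}+C\,k^{-1}\ell_k^{-3/2}.
$$
The series is therefore at most $C+C\sum_n1/\log t_n$.

Conversely, let $\mu_k=1/w_{2,k}=\min\{\|v\|_{2,k}:v_1=1\}$. Then $\mu_1=1$ and $\mu_{k+1}^3\ge\mu_k^3+\mu_k$. Since $(1+x)^{2/3}\ge1+x/2$ on $[0,1]$, it follows that
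$$
\mu_k^2\ge k/2.\tag{32}
$$
For $t_n<k\le2t_n$ we have $D_{2,t_n}\subset D_{1,k}$. Hence
$$
w_{1,k}\le\ell_k^{-1/2}\big(\mu_{t_n}^{-1}+k^{-1/2}\big)\le3(k\ell_k)^{-1/2}.
$$
These values of $k$ contribute at least $c/\log t_n$ to the series, which proves the claim.

**Example 3 (A polynomial loss in large networks).** Let $l=1$ and $\phi_e=1$, with independent noises. The graph is complete at $R\ge1$ times $t_1<\dots<t_R=n$ and has only self-loops otherwise. Assume $n\ge2^{R+1}$. *For the best choice of these times, the minimax root mean square error at time $n+1$ is of order*
$$
(Nn)^{-1/2}\,N^{1/(2\cdot3^R)},
$$
*uniformly in $N,n,R$.* One exchange gives $N^{-1/3}n^{-1/2}$. The centralized order $(Nn)^{-1/2}$ is reached exactly when $R\ge\log_3\log N-O(1)$.

Indeed, $\mu_k=\|1\|_{i,k}=1/w_{i,k}$ is the same for all agents. By Theorem 1 the error is of order $1/\mu_{n+1}$, with constants free of $N$. Put $t_{R+1}=n+1$. For $t_r<k\le t_{r+1}$, definition (3) reads
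$$
\mu_k^3=1+N\sum_{s<t_r}\mu_s+\sum_{t_r\le s<k}\mu_s.
$$
For $k\le t_1$ it reads $\mu_k^3=1+\sum_{s<k}\mu_s$. Thus $\mu_{t_1}^2\le n$ and $\mu_{t_{r+1}}^3\le Nn\mu_{t_r}+n\mu_{t_{r+1}}$. By induction on $r$, every schedule satisfies
$$
\mu_{t_{r+1}}\le(2Nn)^{1/2}N^{-1/(2\cdot3^r)}.
$$

Conversely, take $t_r=\lfloor2^{r-R}n\rfloor$ for $0\le r\le R$, with no exchange at $t_0$. Put $x_r=\mu_{t_r+1}/\sqrt{Nn}$. Inequality (32) holds here too, and $t_r-t_{r-1}-1\ge2^{r-R-3}n$. Hence
$$
x_0^2\ge2^{-R-1}/N,\qquad x_r^3\ge2^{r-R-3}x_{r-1}.
$$
Taking logarithms and using $\sum_j(j+3)3^{-j}<\infty$ gives $x_R\ge cN^{-1/(2\cdot3^R)}$.

## 6. Concluding Remarks

For binary sensors with tunable thresholds and unknown median-zero noise, the norm (3) plays the role that the Gram matrix plays for conventional sensors. It determines the optimal accuracy up to constants, and it decides identifiability exactly, for all bounded exogenous regressors and all communication patterns.

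The sufficiency results include identically distributed noise. The lower bound uses noise laws that vary with the slot, so necessity of (13) is not claimed when the noise is known to be identically distributed. It remains to treat unbounded regressors and regressors generated by feedback, and to determine how much memory the accuracy (10) requires.

## Appendix

**Theorem A1** (a case of Burkholder's inequality, [17, Theorem 2.11]). *Let $\zeta_1,\dots,\zeta_n$ be martingale differences. Suppose that, almost surely, $|\zeta_j|\le B$ for all $j$ and the conditional variances sum to at most $B^2$. Then $\|\sum_j\zeta_j\|_{L^m}\le C(m)B$ for every $m\ge2$.*

**Theorem A2** (Kolmogorov's criterion, [18, Theorem I.2.1]). *Let $Y$ be a continuous random field on $[-1,1]^l$ with $Y(0)=0$. Let $m>2l$, and suppose that $\|Y(x)-Y(x')\|_{L^m}\le B|x-x'|^{1/2}$ for all $x,x'$. Then $\|\sup_x|Y(x)|\|_{L^m}\le C(l,m)B$.*
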